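# Age of Information in Heterogeneous Multihop Multicast Trees: Depth-Independent Bounds and the Optimal Number of Hops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a source that updates end nodes through a multicast tree. Each transmitter sends one packet at a time to all of its children, and a terminated transmission is lost to the children it has not reached. Link delays are independent but need not be identically distributed. For every tree and all delay distributions, we characterize the ages achievable by causal policies up to a universal constant factor, which depends on neither the number of hops nor the number of nodes. The bound is attained without acknowledgments, given the delay distributions, a common clock and shared random numbers. For shifted exponential delays, the characterization becomes an explicit formula.

We then give the links a common exponential rate and i.i.d. shifts $c$, drawn once after the tree is chosen. The expected average age of $N$ end nodes can be kept bounded as $N$ grows if and only if $\int_0^\infty\sqrt{\Pr(c\ge t)}\,dt<\infty$. If $\Pr(c\ge t)$ is of order $t^{-\gamma}$ with $1<\gamma<2$, the optimal age of a single hop is of order $N^{1/\gamma-1/2}$. The minimum over all trees and policies is instead asymptotic to $\frac{2-\gamma}{2(\gamma-1)}\frac{\ln N}{\ln\ln N}$ mean link delays.

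## I. Introduction

Many networks keep a large population informed about a changing quantity, such as a road condition, a price or a sensor reading. A receiver in such a network cares about how old its newest information is. The age of information [1], [2] measures this as the current time minus the generation time of the freshest update received.

Multihop age is best understood when every link has its own server. Reference [3] proves that preemptive last-generated first-served scheduling is optimal for exponential delays. For trees with new-better-than-used delays, it bounds the optimality gap of the non-preemptive version. References [4] and [5] express the age as a sum of one term per hop, for preemptive exponential servers and for renewal updating, respectively. Reference [6] identifies the age in memoryless networks with a first-passage time. In these models, serving one link does not constrain another.

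A multicast transmitter must restart all of its links together. Reference [7] introduces the earliest $k$ scheme, which restarts after $k$ of $n$ acknowledgments. It shows that one hop with i.i.d. shifted exponential delays has bounded age as $n$ grows. Buyukates, Soysal and Ulukus [8] carry this scheme to the $L$-hop tree with $n$ children per transmitter, and bound the age by a constant that depends on $L$ but not on $n$. References [9] and [10] add multiple streams and deadlines. Reference [11] treats one hop with unequal erasure probabilities as a Markov decision process.

The scalability results of [7], [8] concern one family of policies and assume that the links of a hop are statistically identical. They leave open what the best policy achieves, which networks are scalable, and what additional hops can gain. Unequal links make these questions difficult. A slow child needs long transmissions, and each of these holds back fresh updates from all of its siblings and their descendants.

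We answer the three questions for trees with independent link delays.

1. For arbitrary delay distributions, we determine the achievable ages of all nodes simultaneously, up to a universal constant factor (Theorems 1 and 2). The converse covers centralized policies with instantaneous feedback. The achieving policy needs no feedback, but uses the delay distributions, a common clock and shared random numbers.
2. For shifted exponential delays with arbitrary rates and positive shifts, we give a formula for the minimum weighted age, again up to a universal factor (Theorem 3).
3. For a common rate and i.i.d. shifts drawn after the tree is chosen, we give a necessary and sufficient condition for bounded age (Theorem 4). For power-law shifts of finite mean that violate it, we optimize over all trees (Theorem 5).

Table I summarizes the third group of results. In its last two rows, growing the number of hops improves the order of the age.

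**Table I.** Expected optimal average age of $N$ end nodes. Here $q(t)=\Pr(c\ge t)$ is the tail of the shift and $\bar m$ is the mean link delay.

| Shift distribution | One hop | Best tree |
|---|---|---|
| $\int_0^\infty\sqrt{q(t)}\,dt<\infty$ | $\Theta(1)$ | $\Theta(1)$ |
| $q(t)=\Theta(t^{-2})$ | $\Theta(\ln N)$ | $\Theta\big((\ln N)^{2/3}\big)$ |
| $q(t)=\Theta(t^{-\gamma})$, $1<\gamma<2$ | $\Theta(N^{1/\gamma-1/2})$ | $(1+o(1))\frac{(2-\gamma)\bar m}{2(\gamma-1)}\frac{\ln N}{\ln\ln N}$ |

Several ingredients are familiar. Restart schedules and doubling come from [12], and [13] studies one schedule shared by several distributions. Bounding the age by an inverse delivery rate and matching it with a randomized policy follows [14]. Square-root allocations appear in broadcast scheduling [15], and rounding to powers of two in inventory theory [16]. Running an adaptive policy on an independent copy of the randomness is a standard way to bound adaptivity gaps [17]. What is new here is the treatment of depth: we align the long transmissions of different relays so that their costs do not accumulate along a path, and we prove a matching converse.

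## II. System Model and Age Metric

We consider a finite rooted tree whose root $0$ is the source. Nodes with children are transmitters, and the others are end nodes. The parent of $u$ is $u^-$, and the link into $u$ is called link $u$. We write $v\prec z$ when $v$ is a proper ancestor of $z$. The set of links on the path from the source to $z$ is $\mathcal P(z)$, and $L_z=|\mathcal P(z)|$.

The source generates time-stamped updates at will. Initially every node holds an update with time-stamp $0$. As in [7], [8], a transmitter runs at most one transmission at a time, carrying a packet that it holds when the transmission starts. Each transmission draws a fresh delay $X_u\in(0,\infty)$ with distribution function $F_u$ for each child $u$. All delays are independent. Child $u$ receives the packet after $X_u$ time units if the transmission lasts at least that long. A terminated transmission cannot be resumed.

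A *causal policy* starts and terminates transmissions using the past of the entire network and auxiliary randomness, with finitely many starts in bounded time. It may idle or resend a packet. A policy is *feedback-free* if each transmitter uses only the packets it has received, the clock, and random numbers drawn in advance, which may be shared. Policies may be designed with knowledge of the tree and the $F_u$.

Let $\Delta_z(t)$ be the age at node $z$ at time $t$. The average age is

$$\Delta_z=\limsup_{H\to\infty}\frac1H\,\mathbb E\int_0^H\Delta_z(t)\,dt. \tag{1}$$

Let $\tau_z(g)$ be the first time that $z$ holds a time-stamp of at least $g$, with $\tau_0(g)=g$. Since $\Delta_z(t)=\int_0^t\mathbf 1\{\tau_z(g)>t\}\,dg$, we have

$$\int_0^H\Delta_z(t)\,dt=\int_0^H\big(\tau_z(g)\wedge H-g\big)\,dg, \tag{2}$$

where $\wedge$ denotes the minimum. Both $\Delta_z(t)$ and $\tau_z(g)$ are nondecreasing along every path from the source.

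We write $m_u=\mathbb E[X_u]$ and $\mu_z=\sum_{u\in\mathcal P(z)}m_u$. A delay is NBUE (new better than used in expectation) if $m_u<\infty$ and $\mathbb E[(X_u-t)^+]\le m_u\Pr(X_u>t)$ for all $t\ge0$. Equivalently, $\mathbb E[X_u\wedge t]\ge m_uF_u(t)$. Shifted exponential delays are NBUE.

## III. Building Block: A Single Transmitter

We describe a transmitter $v$ by two objects. The first determines how it forwards one packet, and the second how it divides its time in the long run.

A *schedule* is a possibly random sequence of durations in $(0,\infty]$ with infinite sum, independent of the delays. The transmitter sends the same packet for each duration in turn. Let $Y_u$ be the time until child $u$ first receives it, and let $d_u=\mathbb E[Y_u]$. The *trivial schedule* never restarts and has $Y_u=X_u$.

A *profile* is a bounded, nonincreasing, left-continuous function $\nu:(0,\infty)\to[0,\infty)$ with $\int_0^\infty\nu\le1$. We interpret $\nu(t)$ as the number of transmissions per unit time that last at least $t$.

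To *sample $\nu$ for time $\theta$*, the transmitter makes consecutive transmissions with i.i.d. durations $T$, where $\Pr(T\ge t)=\nu(t)/\nu(0+)$. It starts another as long as less than $\theta$ time has elapsed. If $\nu\equiv0$, it sends nothing.

**Lemma 1.** *If a profile $\nu$ vanishes beyond $s$, then sampling it for time $\theta$ takes at most $\theta+s$ time and misses child $u$ with probability at most $1/(1+\theta\,\mathbb E[\nu(X_u)])$.*

**Proof:** The time bound is immediate. Put $r=\mathbb E[\nu(X_u)]$ and assume $r>0$. Each transmission reaches $u$ with probability $r/\nu(0+)$, and $\mathbb E[T]\le1/\nu(0+)$. Let $I$ count the transmissions up to the first success or the end of sampling, and let $\pi$ be the probability of a success. Then $\pi=\mathbb E[I]\,r/\nu(0+)$. Wald's identity gives $\mathbb E[I]\,\mathbb E[T]\ge\theta(1-\pi)$. Hence $\pi\ge r\theta(1-\pi)$. ∎

The next lemma limits what feedback can do within one transmission.

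**Lemma 2.** *Under any causal policy, consider one transmission and its delay $X$ to child $u$. Let $T$ be its duration, possibly truncated at a value known at its start. Conditionally on the history at its start,*

$$\Pr(X\le T)\le2\,\mathbb E[F_u(T)].$$

*If the delay is NBUE, then also $\mathbb E[X\wedge T]\ge m_u\Pr(X\le T)$.*

**Proof:** Condition on all randomness except $X$. Let $T^0$ be the value that $T$ would take if this delivery never occurred. By causality, $\{X\le T\}=\{X\le T^0\}$ and $X\wedge T=X\wedge T^0$. The second claim is then the NBUE inequality at $T^0$. For the first, let $X'$ be an independent copy of $X$. By symmetry,

$$\mathbb E[F_u(T)]\ge\Pr(X'\le X,\ X'\le T^0)\ge\tfrac12\Pr(X\wedge X'\le T^0)\ge\tfrac12\Pr(X\le T^0).\qquad∎$$

## IV. Multihop Network with General Link Delays

A *design* assigns a schedule and a profile $\nu_v$ to each transmitter $v$. Put $r_u=\mathbb E[\nu_{u^-}(X_u)]$, and define

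$$D_z=\sum_{u\in\mathcal P(z)}d_u,\qquad P_z=\max_{u\in\mathcal P(z)}\frac1{r_u},\qquad B_z=\int_0^\infty t\,\max_{v\prec z}\nu_v(t)\,dt. \tag{3}$$

We require these to be finite. The term $D_z$ is the travel time of one packet, and $P_z$ is the longest mean interval between deliveries on the path. The term $B_z$ is the cost of waiting behind long transmissions. Only $D_z$ is a sum over hops.

We also need a measure of timing fluctuations. Number the links of $\mathcal P(z)$ as $1,\dots,L_z$, take the $Y_i$ independent, and set

$$V_z=\mathbb E\max_{1\le j\le i\le L_z}\Big(Y_i+\sum_{h=j}^{i-1}(Y_h-d_h)\Big). \tag{4}$$

All four quantities are zero at the source and nondecreasing along paths. The expression in (4) is at most $\sum_hY_h$. It also equals $d_i$ plus an increment of the martingale of partial sums of $Y_h-d_h$. With Doob's $L^2$ inequality, these two observations give

$$V_z\le D_z,\qquad V_z\le\max_{u\in\mathcal P(z)}d_u+4\Big(\sum_{u\in\mathcal P(z)}\operatorname{Var}Y_u\Big)^{1/2}. \tag{5}$$

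**Theorem 1.** *For every design, there is a feedback-free policy under which every node $z$ satisfies*

$$\Delta_z\le D_z+416\,R_z,\qquad R_z=\max\{V_z,P_z,B_z\}. \tag{6}$$

We first describe the policy. The *level* $A_v$ of a transmitter $v$ is the smallest number $2^i$, $i\in\mathbb Z$, that is at least $\min_{u:\,u^-=v}R_u$. Since $R$ is nondecreasing along paths and siblings have the same value of $B$,

$$R_v\le A_v,\qquad B_u\le A_v\ \text{ if }u^-=v,\qquad A_v<2R_z\ \text{ if }v\prec z. \tag{7}$$

Levels are nondecreasing along paths. A *cluster* is a maximal connected set of transmitters of equal level, and its *head* is its member closest to the source.

In a cluster of level $A$, frame $k\ge0$ of transmitter $v$ is the interval $[D_v+4Ak,\ D_v+4A(k+1))$. Each cluster has its own independent uniform random numbers $U_0,U_1,\dots$ on $(0,1)$, shared by its members. Put

$$\xi_{v,k}=\#\{i\ge1:\ U_k<A\,\nu_v(iA)/4\}. \tag{8}$$

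Unless frame $k$ is occupied by an earlier long transmission, $v$ uses it as follows.

1. *First half.* The head marks its freshest packet with $k$ and sends it according to its schedule. Any other member starts its own schedule with the packet marked $k$, as soon as its frame has begun and that packet has arrived. This step ends at the midpoint of the frame.
2. *Second half.* The transmitter sends its freshest packet, unmarked, by sampling the profile $\nu_v\mathbf 1_{(0,A]}$ for time $A$.
3. *Long transmission.* If $\xi_{v,k}\ge1$, it sends its freshest packet, unmarked, in one transmission that occupies the next $\xi_{v,k}$ frames.

The offsets $D_v$ make the frames travel with the packets. The shared $U_k$ make the long transmissions of different members overlap. The following lemma, proved in Section VII, shows that the overhead is paid once per cluster, however many hops the cluster contains.

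**Lemma 3.** *Let $v_1,\dots,v_j$ be a downward path in a cluster of level $A$, starting at its head, and let $u$ be a child of $v_j$. For $g\ge\max_zD_z$,*

$$\mathbb E[\tau_u(g)]\le\mathbb E[\tau_{v_1}(g)]+D_{v_j}-D_{v_1}+24A+\frac{64}{r_u}. \tag{9}$$

**Proof of Theorem 1:** Split the transmitters on the path to $z$ according to their clusters, and add (9) over the pieces. The differences of $D$ sum to at most $D_z$. By (7), the levels are distinct powers of two below $2R_z$, so they sum to at most $4R_z$.

For each piece but the last, $1/r_u\le R_u\le A_u$, which is the level of the next piece. For the last piece, $1/r_z\le R_z$. Thus, for all $g\ge\max_zD_z$,

$$\mathbb E[\tau_z(g)-g]\le D_z+(24\cdot4+64\cdot5)R_z.$$

By monotonicity in $g$, smaller values of $g$ contribute a bounded amount to the expectation of (2). This proves (6). ∎

We next show that every policy gives rise to a design.

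**Theorem 2.** *Suppose that a causal policy has $\Delta_z<\delta_z<\infty$ for every $z\ne0$. Then there is a design such that, for every $z\ne0$,*

$$D_z\le384\,\delta_z,\qquad P_z\le5\,\delta_z,\qquad B_z\le4\,\delta_z.$$

*If all delays are NBUE, then also $\Delta_z\ge\mu_z$, so the trivial schedules give $D_z=\mu_z\le\Delta_z$.*

**Proof:** Let $a_z=H^{-1}\mathbb E\int_0^H\Delta_z(t)\,dt$, with $a_0=0$. Choose $H$ so large that $a_z<\delta_z$ and $\sqrt H\ge4(1+\delta_z)$ for all $z\ne0$.

*Profiles.* Let $T_1,T_2,\dots$ be the durations of the transmissions of $v$ that start before time $H$, cut off at time $H$. Define

$$\nu_v(t)=H^{-1}\,\mathbb E\,\#\{i:T_i\ge t\}.$$

This function has all the properties of a profile except possibly boundedness.

When the current transmission of $v$ has run for at least $t$, every proper descendant of $v$ has age at least $t$. The expected fraction of $[0,H]$ in which this holds is $\int_t^\infty\nu_v\ge t\,\nu_v(2t)$. Maximizing over $v\prec z$ and integrating over $t$ gives $a_z\ge B_z/4$.

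Let $I$ be the number of deliveries to $u$ in $[0,H]$. Lemma 2 gives $\mathbb E[I]\le2Hr_u$. The deliveries split $[0,H]$ into $I+1$ intervals, on each of which the age grows at unit rate. Hence $\int_0^H\Delta_u(t)\,dt\ge H^2/(2(I+1))$. By Jensen's inequality, for $u\in\mathcal P(z)$,

$$r_u\ge\frac1{4a_u}-\frac1{2H}>\frac1{5\delta_z},$$

where we used $a_u\le a_z<\delta_z$ and $H>10\delta_z$. By monotone convergence, these strict inequalities survive when the $\nu_v$ are capped at a large enough constant. We obtain profiles with the stated $P_z$ and $B_z$.

*Schedules.* Take $g$ uniform on $[0,H]$ and independent of the network, and write $\tau_u=\tau_u(g)$. For a child $u$ of $v$, (2) gives

$$\mathbb E[\tau_u\wedge H-\tau_v\wedge H]=a_u-a_v,\qquad\Pr(\tau_u>H)\le\frac{1+a_u}{\sqrt H}\le\frac14. \tag{10}$$

The second bound holds because $\tau_u>H$ forces either $g>H-\sqrt H$ or $\tau_u\wedge H-g\ge\sqrt H$.

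Choose $\epsilon>0$ with $a_z+L_z\epsilon\le\delta_z$ for all $z\ne0$, and put $b_u=a_u-a_v+\epsilon$. If $s\ge4b_u$, then (10) and Markov's inequality give

$$\Pr(\tau_u\le\tau_v+s<\infty)\ge\tfrac12.$$

Consider the transmissions of $v$ that start in $[\tau_v,\tau_v+s)$, cut off at $\tau_v+s$. Let $s\,\nu_{v,s}(t)$ be the expected number of them that last at least $t$. On the event above, one of them reaches $u$. Lemma 2 therefore gives $s\,\mathbb E[\nu_{v,s}(X_u)]\ge1/4$.

After capping, $\nu_{v,s}$ is a profile that vanishes beyond $s$ and has $s\,\mathbb E[\nu_{v,s}(X_u)]\ge1/5$ for every child with $4b_u\le s$. By Lemma 1, sampling it for time $15s$ takes at most $16s$ time and misses each such child with probability at most $1/4$.

The schedule of $v$ does this for $s=4\epsilon,8\epsilon,16\epsilon,\dots$ in turn. The first of these values with $s\ge4b_u$ is below $8b_u$. For that value,

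$$d_u\le16s+16s\sum_{i\ge0}2^i4^{-i}=48s\le384\,b_u.$$

Summing along the path gives $D_z\le384\,\delta_z$.

*NBUE delays.* Consider the transmissions of $v$ that start before $\tau_u\wedge H$ and carry a time-stamp of at least $g$, cut off at $H$. Their initial segments of length $X\wedge T$ are disjoint and lie in $[\tau_v,\tau_u\wedge H]$. One of them reaches $u$ exactly when $\tau_u\le H$. Lemma 2 gives $a_u-a_v\ge m_u\Pr(\tau_u\le H)$. Summing along the path and letting $H\to\infty$ in (10) yields $\Delta_z\ge\mu_z$. ∎

**Corollary 1.** *There is a universal constant $C$ with the following property. On any tree with independent link delays, if a causal policy achieves $\Delta_z<\delta_z<\infty$ for all $z\ne0$, then a feedback-free policy achieves $\Delta_z\le C\delta_z$ for all $z\ne0$.*

**Proof:** Apply Theorem 1 to the design of Theorem 2 and use $V_z\le D_z$. ∎

Thus the achievable age vectors are described, up to a universal factor, by the vectors $(D_z+P_z+B_z)_z$ of designs. The constants are large and have not been optimized. However, the coefficient of $D_z$ in (6) is one, and this will give an exact leading constant in Section VI.

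## V. Shifted Exponential Link Delays

We now let $X_u$ be shifted exponential with rate $\lambda_u>0$ and shift $c_u>0$, so that $m_u=c_u+1/\lambda_u$. The end nodes have positive weights $w_z$ that sum to one. Let $\Delta^*$ be the infimum of $\sum_zw_z\Delta_z$ over causal policies, and let $Z$ be a random end node with distribution $w$.

For any node $v$, let $w_v$ be the total weight of the end nodes in its subtree, and put $p_u=w_u/w_{u^-}$. Let $\mathcal N(z)=\{u:u^-\prec z\}$ consist of the links on the path to $z$ together with their siblings. Define

$$S_z(t)=\sum_{u\in\mathcal N(z)}p_um_u\mathbf 1\{c_u\ge t\},\qquad\Psi_z=\int_0^\infty\sqrt{\frac{S_z(t)}t}\,dt, \tag{11}$$

and $\sigma_z=\big(\sum_{u\in\mathcal P(z)}\lambda_u^{-2}\big)^{1/2}$. For every nonnegative function $f$ on the links,

$$\mathbb E\sum_{u\in\mathcal P(Z)}f(u)=\mathbb E\sum_{u\in\mathcal N(Z)}p_uf(u), \tag{12}$$

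since both sides equal $\sum_uw_uf(u)$.

**Theorem 3.** *There is a universal constant $C$ such that, for every tree with independent shifted exponential delays and all positive weights,*

$$\max\Big\{\mathbb E[\mu_Z],\ \frac{\mathbb E[\Psi_Z]}{98}\Big\}\le\Delta^*\le\mathbb E[\mu_Z]+C\,\mathbb E[\Psi_Z+\sigma_Z]. \tag{13}$$

*A feedback-free policy attains the upper bound. Since $\sigma_z\le\mu_z$, the optimal age is within a universal factor of $\mathbb E[\mu_Z+\Psi_Z]$.*

**Proof:** *Upper bound.* We use the trivial schedules. For a transmitter $v$, let $S_v^+$ be the common value of $S_u$ over its children. Put

$$t_v=\max\{t:S_v^+(t)\ge t\},\qquad x_v(t)=\min\Big\{1,\sqrt{S_v^+(t)/t}\Big\},\qquad\nu_v(t)=\frac{x_v(t/4)}{5\max\{t,t_v\}}. \tag{14}$$

Here $t_v>0$, $x_v=1$ on $(0,t_v]$, and $x_v(t)\le\sqrt{t_v/t}$ for all $t$. Hence $\int\nu_v\le(1+4)/5$, so $\nu_v$ is a profile. For $v\prec z$ we have $x_v(t)\le\sqrt{S_z(t)/t}$, which gives $t_v\le\Psi_z$ and $B_z\le\Psi_z$.

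For a child $u$ of $v$, let $s=\max\{c_u,2t_v\}$. Then

$$r_u\ge\nu_v(2s)\,(1-e^{-\lambda_us})\ge\frac{x_v(s/2)}{10(s+1/\lambda_u)}.$$

Both $1/r_u$ and $m_u$ are therefore at most $10(s+1/\lambda_u)/x_v(s/2)$. If $c_u\le2t_v$, this bound equals $20t_v+10/\lambda_u$. Otherwise it equals

$$\frac{10m_u}{x_v(c_u/2)}\le20\int_{c_u/2}^{c_u}\frac{m_u\,dt}{t\,x_v(t)}\le20\int_0^{c_u}\frac{m_u\,dt}{\sqrt{t\,S_v^+(t)}}=:f(u).$$

Together with (5), this gives

$$R_z\le20\Psi_z+14\sigma_z+\sum_{u\in\mathcal P(z)}f(u).$$

The inequality $(y-x)/\sqrt y\le2(\sqrt y-\sqrt x)$ for $0\le x\le y$, with $0/0=0$, makes the following sum telescope:

$$\sum_{u\in\mathcal N(z)}p_uf(u)=20\int_0^\infty\frac1{\sqrt t}\sum_{v\prec z}\frac{S_v^+(t)-S_v(t)}{\sqrt{S_v^+(t)}}\,dt\le40\Psi_z.$$

By (12), $\mathbb E[R_Z]\le\mathbb E[60\Psi_Z+14\sigma_Z]$. Theorem 1 now gives the upper bound.

*Lower bound.* Take a policy with finite weighted age, numbers $\delta_z>\Delta_z$, and the profiles of Theorem 2. That theorem already gives the bound $\mathbb E[\mu_Z]$. Define

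$$y_z(t)=\max_{v\prec z}\int_{t/2}^\infty\nu_v(s)\,ds+\mathbf 1\{t\le2P_{z^-}\}.$$

This function is nonincreasing, its integral is at most $2B_z+2P_z$, and $y_u\le y_z$ for $u\in\mathcal N(z)$.

For a child $u$ of $v$, we have $r_u\le\nu_v(c_u)$ and $r_u\le\lambda_u\int_{c_u}^\infty\nu_v$. Since $\nu_v$ is nonincreasing with integral at most one, it follows that

$$c_ur_u\le1,\qquad m_ur_u\le3y_u(c_u).$$

We split the links of $\mathcal P(z)$ into two groups.

- If $1/r_u\le2P_{u^-}$, then $c_u\le2P_{u^-}$. Hence $y_u(c_u)\ge1$ and $m_u/y_u(c_u)\le m_u$.
- Along the remaining links, $1/r_u$ more than doubles each time. These values sum to at most $2P_z$, and each such link has $m_u/y_u(c_u)\le3/r_u$.

Therefore,

$$\sum_{u\in\mathcal P(z)}\frac{m_u}{y_u(c_u)}\le\mu_z+6P_z. \tag{15}$$

For $k\in\mathbb Z$, let $M_k$ be the sum of $p_um_u$ over the links $u\in\mathcal N(z)$ with $2^k\le c_u<2^{k+1}$. Since $\sqrt{S_z(t)}\le\sum_{k:\,2^{k+1}>t}\sqrt{M_k}$,

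$$\Psi_z\le2\sum_k\sqrt{2^{k+1}M_k}. \tag{16}$$

When $M_k>0$, the arithmetic-geometric mean inequality gives $\sqrt{2^{k+1}M_k}\le2^{k-1}y_z(2^k)+M_k/y_z(2^k)$. By the monotonicity properties of $y$,

$$\Psi_z\le2\int_0^\infty y_z(t)\,dt+2\sum_{u\in\mathcal N(z)}\frac{p_um_u}{y_u(c_u)}.$$

We average over $Z$ and use (12), (15) and Theorem 2 to get

$$\mathbb E[\Psi_Z]\le\mathbb E[4B_Z+16P_Z+2\mu_Z]\le98\,\mathbb E[\delta_Z].$$

Letting $\delta_z\downarrow\Delta_z$ completes the proof. ∎

## VI. Scaling with the Network Size

In this section, all links have the same rate $\lambda$ and the end nodes have equal weights. The tree is chosen first. The shifts are then drawn i.i.d. from the distribution of a positive random variable $c$ and remain fixed, and the policy may depend on them. A constant $c$ gives the network of [8] with identical hops.

Let $q(t)=\Pr(c\ge t)$ and $\bar m=\mathbb E[c]+1/\lambda$. We write $\mathbb E_c$ for the expectation over the shifts alone. For a given tree, let $\bar\Delta=\mathbb E_c[\Delta^*]$. Let $\bar\Delta_N$ be the infimum of $\bar\Delta$ over all trees with at least $N$ end nodes. Constants implied by $O$, $\lesssim$ and $\asymp$ depend only on $\lambda$ and the distribution of $c$.

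Theorem 3 gives

$$\max\big\{\bar m\,\mathbb E[L_Z],\ \mathbb E[\Psi_Z]/98\big\}\le\bar\Delta\le\bar m\,\mathbb E[L_Z]+C\,\mathbb E\big[\Psi_Z+\sqrt{L_Z}/\lambda\big]. \tag{17}$$

We will repeatedly use $\sum_{u\in\mathcal N(z)}p_u=L_z$. The next lemma bounds $\Psi_z$ from below on an arbitrary tree.

**Lemma 4.** *Let $J(x)=\int_0^\infty\sqrt{q(t)}\,\mathbf 1\{q(t)\ge x\}\,dt$. For every end node $z$,*

$$\mathbb E_c[\Psi_z]\ge\frac1{\sqrt{2L_z}}\sum_{u\in\mathcal N(z)}p_u\,J(p_u/L_z).$$

**Proof:** Fix $t$ with $q=q(t)>0$, and write $L=L_z$. Let $Q$ be the sum of $p_u\mathbf 1\{c_u\ge t\}$ over the links $u\in\mathcal N(z)$ with $p_u\le Lq$. Then $S_z(t)/t\ge Q$. Also $\mathbb E[Q]\le Lq$ and $\operatorname{Var}Q\le Lq\,\mathbb E[Q]$, so $\mathbb E[Q^2]\le2Lq\,\mathbb E[Q]$. Hölder's inequality $\mathbb E[Q]^3\le\mathbb E[\sqrt Q]^2\,\mathbb E[Q^2]$ now gives

$$\mathbb E\big[\sqrt Q\big]\ge\frac{\mathbb E[Q]}{\sqrt{2Lq}}=\sqrt{\frac q{2L}}\sum_{u\in\mathcal N(z)}p_u\mathbf 1\{p_u\le Lq\}.$$

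Integrating over $t$ proves the lemma. ∎

**Theorem 4.** *Suppose that the links have a common rate and i.i.d. shifts. If*

$$\int_0^\infty\sqrt{\Pr(c\ge t)}\,dt<\infty, \tag{18}$$

*then every tree with at most $L$ hops has $\bar\Delta\le\bar mL+O(\sqrt L)$, whatever its number of nodes. If (18) fails, then $\bar\Delta_N\to\infty$.*

**Proof:** Condition (18) implies $\bar m<\infty$. By (16) and Jensen's inequality,

$$\mathbb E_c[\Psi_z]\le2\sqrt{L_z}\sum_{k\in\mathbb Z}\sqrt{2^{k+1}(2^{k+1}+1/\lambda)\,q(2^k)}.$$

The series converges under (18), so (17) gives the first claim.

Now suppose that (18) fails, so that $J(x)\to\infty$ as $x\downarrow0$. Suppose also that $\bar\Delta\le K$ for a sequence of trees whose numbers $N$ of end nodes tend to infinity. By (17), $\bar m<\infty$ and $\Pr(L_Z\le L_0)\ge1/2$ for $L_0=2K/\bar m$. Since $\prod_{u\in\mathcal P(z)}p_u=1/N$ for every end node $z$, each path with $L_z\le L_0$ contains a link with $p_u\le\eta:=N^{-1/L_0}$.

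Put $\omega_z=\sum_{u\in\mathcal N(z)}p_u\mathbf 1\{p_u\le\eta\}$, which is nondecreasing along paths. For $f(u)=\mathbf 1\{p_u\le\eta,\ \omega_u\le1/4\}$, the sum on the right of (12) is at most $1/4$. Hence $\Pr(L_Z\le L_0,\ \omega_Z\le1/4)\le1/4$, and so

$$\Pr(L_Z\le L_0,\ \omega_Z>1/4)\ge1/4.$$

Lemma 4 gives $\mathbb E[\Psi_Z]\ge J(\eta)/(16\sqrt{2L_0})\to\infty$, which contradicts (17). ∎

Condition (18) is slightly stronger than finite variance, and any finite moment of order above two implies it. The earliest $k$ scheme can fail even when it holds.

**Lemma 5.** *Suppose that $c$ is unbounded. In the $L$-hop tree with $n$ children per transmitter, let the source restart immediately after the earliest $k$ acknowledgments. Then the average age tends to infinity in probability as $n\to\infty$, even if $k$ is chosen with knowledge of the shifts.*

**Proof:** Let $F$ be the distribution function of a link delay, averaged over the shift. Fix $t$ with $F(t)>0$, and put $4\epsilon=F(t+1)-F(t)>0$. With probability tending to one, the first-hop shifts have two properties. First, the expected fractions of children reached by times $t$ and $t+1$ are within $\epsilon$ of $F(t)$ and $F(t+1)$. Second, at least a fraction $q(t+2)/2$ of the shifts are at least $t+2$. Fix such shifts.

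If $k/n\ge F(t)+2\epsilon$, Hoeffding's inequality shows that a transmission lasts longer than $t$ with probability at least $1-e^{-2\epsilon^2n}$. Every average age is at least half the mean duration, and hence at least $(1-o(1))t/2$.

Otherwise, a transmission lasts longer than $t+1$ with probability at most $e^{-2\epsilon^2n}$. Its mean duration is at least $1/(n\lambda)$. The children with shift at least $t+2$ then receive updates at rate at most $n\lambda e^{-2\epsilon^2n}$, so their ages and those of their descendants diverge. Since $t$ can be arbitrarily large, the lemma follows. ∎

We finally determine what additional hops achieve when (18) fails because of a power-law tail.

**Theorem 5.** *Suppose that the links have a common rate and i.i.d. shifts with $q(t)\asymp t^{-\gamma}$ for $t\ge1$, where $1<\gamma\le2$.*

*(a) For the $L$-hop tree with $n$ children per transmitter, uniformly in $n\ge2$ and $L\ge1$,*

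$$\bar\Delta\asymp\begin{cases}L+L^{1/\gamma}\,n^{1/\gamma-1/2},&\gamma<2,\\ L+\sqrt L\,\ln n,&\gamma=2.\end{cases}$$

*(b) If $\gamma=2$, then $\bar\Delta_N\asymp(\ln N)^{2/3}$ as $N\to\infty$.*

*(c) If $\gamma<2$, then as $N\to\infty$,*

$$\bar\Delta_N=(1+o(1))\,\kappa\,\bar m\,\frac{\ln N}{\ln\ln N},\qquad\kappa=\frac{2-\gamma}{2(\gamma-1)}.$$

*Regular trees attain this value. In every sequence of trees that attains it, the mean number of hops is $(\kappa+o(1))\ln N/\ln\ln N$.*

**Proof:** We begin with a lower bound for an arbitrary tree with exactly $N$ end nodes. Define

$$h_z=\sum_{u\in\mathcal N(z)}p_u\ln(1/p_u).$$

This is the sum, over $v\prec z$, of the entropy of the branching at $v$. By (12), $\mathbb E[h_Z]=\ln N$. The same identity applies in each subtree. Thus, given that the path passes through $v$, the expected entropy from $v$ onward is at most $\ln N$. Expanding the square of $h_Z$ gives the second of the relations

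$$\mathbb E[h_Z]=\ln N,\qquad\mathbb E[h_Z^2]\le2(\ln N)^2. \tag{19}$$

Put $\beta=1/\gamma-1/2$. For $0<x\le1$, the tail assumption gives $1+J(x)\gtrsim x^{-\beta}$ if $\gamma<2$, and $1+J(x)\gtrsim\ln(1/x)$ if $\gamma=2$. We insert these bounds in Lemma 4, and for $\gamma<2$ apply Jensen's inequality with the weights $p_u/L_z$. This yields $\sqrt{L_z}+\mathbb E_c[\Psi_z]\gtrsim G_z$, and hence by (17),

$$\bar\Delta\gtrsim\mathbb E[L_Z+G_Z],\qquad G_z=\begin{cases}L_z^{1/\gamma}\,e^{\beta h_z/L_z},&\gamma<2,\\ h_z/\sqrt{L_z},&\gamma=2.\end{cases} \tag{20}$$

*(a)* In the regular tree $h_z=L\ln n$, so (20) is the lower bound. For the upper bound, $S_z(t)$ is a sum of $nL$ independent copies of $(m/n)\mathbf 1\{c\ge t\}$, where $m=c+1/\lambda$. Jensen's inequality and subadditivity of the square root give, respectively,

$$\mathbb E_c\sqrt{S_z(t)/t}\lesssim\sqrt L\,t^{-\gamma/2},\qquad\mathbb E_c\sqrt{S_z(t)/t}\lesssim L\sqrt n\,t^{-\gamma}\qquad(t\ge1).$$

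We use the first bound up to $t=(nL)^{1/\gamma}$ and the second beyond it. The range $t\le1$ contributes $O(\sqrt L)$. Therefore,

$$\mathbb E_c[\Psi_z]\lesssim\begin{cases}L^{1/\gamma}n^\beta=L\,(n/L^{1/\kappa})^\beta,&\gamma<2,\\ \sqrt L\,\ln(nL),&\gamma=2.\end{cases} \tag{21}$$

Part (a) follows from (17) and $\sqrt L\ln L\lesssim L$.

The claimed values in (b) and (c) increase with $N$ for large $N$. It therefore suffices to prove their lower bounds for trees with exactly $N$ end nodes.

*(b)* For the upper bound, take $L=\lceil(\ln N)^{2/3}\rceil$ and $n=\lceil N^{1/L}\rceil$ in (a). For the lower bound, note that $L+h/\sqrt L\ge h^{2/3}$. By (19) and the Paley–Zygmund inequality, $\Pr(h_Z\ge\frac12\ln N)\ge1/8$. Now (20) gives $\bar\Delta\gtrsim(\ln N)^{2/3}$.

*(c)* Write $\Lambda=\ln N/\ln\ln N$. For fixed $\epsilon>0$, take $L=\lceil(1+\epsilon)\kappa\Lambda\rceil$ and $n=\lceil N^{1/L}\rceil$. Then

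$$n\le2(\ln N)^{1/((1+\epsilon)\kappa)}=o(L^{1/\kappa}).$$

By (17) and (21), $\bar\Delta=(1+o(1))\bar mL$. Letting $\epsilon\downarrow0$ proves the upper bound.

For the lower bound, we only need to consider trees with $\bar\Delta\le\ln N$. By (20) and Markov's inequality, the event $G_Z>\ln N\cdot\ln\ln N$ has probability $o(1)$. By (19) and the Cauchy–Schwarz inequality, it contributes $o(\ln N)$ to $\mathbb E[h_Z]$. Outside this event,

$$\beta h_Z=L_Z\ln\frac{G_Z}{\Lambda^{1/\gamma}}+\frac{L_Z}\gamma\ln\frac\Lambda{L_Z}\le L_Z\Big(1-\frac1\gamma+o(1)\Big)\ln\ln N+\Lambda.$$

All the $o(1)$ terms are uniform over trees. Taking expectations and using $\kappa=\beta/(1-1/\gamma)$, we obtain $\mathbb E[L_Z]\ge(\kappa-o(1))\Lambda$. Since $\bar\Delta\ge\bar m\,\mathbb E[L_Z]$, this proves both the lower bound and the statement about the number of hops. ∎

Part (a) also shows that the optimal multicast age is not additive over hops, unlike the ages in [4], [5]. For $\gamma<2$ and $n\ge L^{1/\kappa}$, the sum of $L$ single-hop optima exceeds the true optimum by a factor of order $L^{1-1/\gamma}$.

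## VII. Appendix: Proof of Lemma 3

We assign to each frame of the cluster its own independent copy of all the randomness it may use: $U_k$, the schedules, the sampled durations and the link delays. We may assume $\mathbb E[\tau_{v_1}(g)]<\infty$. Since there is no feedback, $\tau_{v_1}(g)$ is independent of the randomness of the cluster, and we condition on it. Let $k_0$ be the first frame of $v_1$ that starts at or after $\tau_{v_1}(g)$. Because $g\ge D_{v_1}$, this frame starts within $4A$ time units.

*Long transmissions.* Put $\bar\nu=\max_{i\le j}\nu_{v_i}$ and $\xi_k=\max_{i\le j}\xi_{v_i,k}$. The members of the cluster share $U_k$, and $A\bar\nu(A)\le1$. Hence (8) gives

$$\Pr(\xi_k\ge i)=A\bar\nu(iA)/4,\qquad i\ge1.$$

We have $\int_{(i-1)A}^{iA}t\,\bar\nu(t)\,dt\ge iA^2\bar\nu(iA)/2$, and $\int_0^\infty t\,\bar\nu(t)\,dt\le B_u\le A$ by (7). Therefore,

$$\mathbb E[\xi_k]\le\mathbb E\Big[\frac{\xi_k(\xi_k+1)}2\Big]=\sum_{i\ge1}i\Pr(\xi_k\ge i)\le\frac12. \tag{22}$$

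Define $O_0=0$ and $O_{k+1}=\max\{O_k-1,\xi_k\}$, and call frame $k$ *clear* if $O_k=0$. In a clear frame, none of $v_1,\dots,v_j$ is occupied by a long transmission. Whether a frame is clear depends only on earlier frames. By (22),

$$\mathbb E[O_k]\le\sum_{i\ge0}\mathbb E[(\xi_0-i)^+]\le\frac12.$$

*Success in a clear frame.* Let $Y_i$, with mean $d_i$, be the time that the schedule of $v_i$ needs to reach $v_{i+1}$ in this frame. As long as the marked packet is forwarded, $v_i$ starts sending it at time $e_i$ after the start of its own frame, where

$$e_1=0,\qquad e_{i+1}=(e_i+Y_i-d_i)^+.$$

Thus $v_j$ holds the marked packet by the midpoint of its frame whenever $\max_{i<j}(e_i+Y_i)\le2A$. This is automatic if $j=1$. Unrolling the recursion shows that the mean of this maximum is $V_{v_j}$, which is at most $A$ by (7). The event therefore has probability at least $1/2$.

Independently of this event, $v_j$ has two chances to reach $u$. Put

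$$x=A\,\mathbb E[\nu_{v_j}(X_u);\,X_u\le A],\qquad y=\tfrac A4\,\mathbb E[\nu_{v_j}(X_u);\,X_u>A].$$

By Lemma 1, the second half of the frame misses $u$ with probability at most $1/(1+x)$. For the long transmission, suppose its delay is $X_u>A$ and let $i=\lfloor X_u/A\rfloor$. Then $4Ai\ge X_u$, and $\Pr(\xi_{v_j,k}\ge i)\ge A\nu_{v_j}(X_u)/4$. The long transmission thus reaches $u$ with probability at least $y$.

The two chances are independent, so one of them succeeds with probability at least

$$1-\frac{1-y}{1+x}\ge\frac{x+y}{1+x+y}.$$

Call a clear frame *successful* if the marked packet reaches $v_j$ in time and one of the two chances succeeds. Since $x+y\ge Ar_u/4$, the conditional probability $\rho$ that a clear frame is successful satisfies

$$\frac1\rho\le2+\frac8{Ar_u}. \tag{23}$$

*Time until success.* Let $K$ count the frames from $k_0$ up to and including the first successful one. Let $K'=K\wedge M$ for a fixed integer $M$, and let $I$ be the number of clear frames among these first $K'$ frames. At most one of them is successful, so $\rho\,\mathbb E[I]\le1$. Summing the inequality

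$$O_{k+1}\le O_k-1+\mathbf 1\{O_k=0\}+\xi_k$$

over these frames gives

$$K'+O_{k_0+K'}\le O_{k_0}+I+\sum_{k=k_0}^{k_0+K'-1}\xi_k.$$

By Wald's identity and (22), the last sum has mean at most $\mathbb E[K']/2$. Hence $\mathbb E[K'+O_{k_0+K'}]\le1+2/\rho$. Letting $M\to\infty$ shows that $K$ is finite almost surely and, by Fatou's lemma, that the same bound holds for $K$.

In the successful frame, $v_j$ sends $u$ a time-stamp of at least $g$. Any long transmission started at the end of that frame lasts at most $O_{k_0+K}$ frames. The frames of $v_j$ lag those of $v_1$ by $D_{v_j}-D_{v_1}$. Consequently,

$$\tau_u(g)-\tau_{v_1}(g)\le D_{v_j}-D_{v_1}+4A\,(1+K+O_{k_0+K}).$$

By (23), the last term has mean at most $4A(2+2/\rho)\le24A+64/r_u$. This proves (9). ∎

## VIII. Conclusions

We characterized the achievable ages in multicast trees with independent, unequal link delays, up to a constant factor that does not grow with depth. Travel times add along a path. The costs of infrequent deliveries and of long transmissions enter only through maxima, once the relays align their transmissions. Acknowledgments and centralized control improve the age by at most a constant factor.

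For shifted exponential delays with a common rate and i.i.d. shifts, bounded age is possible exactly under condition (18). For power-law shifts with $1<\gamma<2$, we found the leading constants of both the minimum age and the optimal number of hops. We did not treat networks with several parents per node, dependent link delays, or trees chosen after the shifts are observed. The best constants in Theorems 1–3 also remain open.
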